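# Optimal Observation Mode Scheduling for Fleets that Share a Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** One sensor often serves many robots, in one mode at a time. We consider $N$ independent copies of a non-deterministic transition system with observation modes. Each copy takes its own actions and must satisfy a co-safe temporal formula. The mode is common to all copies and is paid for once per step. We ask how the optimal worst-case cost $V(N)$ depends on $N$.

Assume that modes of zero cost give no information. Then $V(N)$ increases to the cost, possibly infinite, of the best schedule fixed in advance. When $V(N)$ is finite, a random schedule that ignores all observations achieves this cost with failure probability $O((V(N)+1)/N)$ per copy. Under the same assumption, $V(N)$ is bounded, or $\Theta(\log N)$, or $\Omega(\log^{1+\eta}N)$ for a system-dependent $\eta>0$, and one can decide which. Boundedness is EXPSPACE-complete when the formula is given as a deterministic automaton. In contrast, it is undecidable whether $V(N)$ is finite for all $N$, already for two modes of unit cost.

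## I. Introduction

A satellite or an overhead camera can observe many robots with a single activation. This makes sharing attractive, since the cost of the activation does not depend on the number of robots. However, the sensor operates in one mode at a time, and robots in different situations may need different modes.

Costly sensing is well studied for a single system. Bertrand and Genest [3] minimize the number of full disclosures in a partially observable Markov decision process. Tesařová, Svoreňová, Barnat and Černá [14] introduce non-deterministic transition systems (NTS) with several priced observation modes. They minimize the worst-case cost of satisfying a formula of syntactically co-safe LTL (scLTL). In both works, the choice of mode depends on past observations. Zhong, Rossi and Shell [15] optimize observation times that must be declared in advance, for discounted expected cost.

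Large numbers of identical agents are studied in population control, where the agents are fully observed and all receive the same action. Deciding whether every population size can be steered to a target is EXPTIME-complete, both for adversarial agents [2] and for random ones [5], [6].

In this work, we let $N$ copies of the system of [14] share their observation mode, while each keeps its own actions. We consider two problems. The first is to determine how the optimal cost $V(N)$ grows. The second is to decide whether the sensor can serve fleets of every size.

The closest work is that of Bertrand et al. [2], whose games are the special case of our token games in which agents have no individual choice. They bound the time to reach the target by a polynomial in $N$. Colcombet et al. [5] ask, for random agents, for refinements that take this time into account. Our contribution has four parts. The first three assume that modes of zero cost give no information.

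1. *Feedback to the scheduler loses its value in large fleets.* The limit of $V(N)$ is the cost of the best fixed schedule. For each $N$ with finite cost, $V(N)$ lies between two optimal costs of random schedules for a single copy (Theorem 1).
2. *There are two gaps.* The cost is bounded, or $\Theta(\log N)$, or $\Omega(\log^{1+\eta}N)$, and the case is decidable (Theorem 2). The constant $\eta>0$ must depend on the system.
3. *Boundedness is EXPSPACE-complete* for specifications given as deterministic automata. A finite limit can be doubly exponential in the cost of one copy (Theorem 3).
4. *Finiteness for all $N$ is undecidable* (Theorem 4). Thus the decidability result of [2] fails once agents have individual actions.

Sec. II and III give the definitions and problems. Sec. IV treats schedules without feedback, Sec. V logarithmic cost, and Sec. VI the hardness results. Sec. VII works out a family of examples, and Sec. VIII concludes.

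## II. Preliminaries

### A. Notation

Logarithms are to base 2 unless indicated. In asymptotic statements about $N$, the constants may depend on the system and the formula.

### B. Fleet with observation modes

**Definition 1 (NTS with observation modes [14]).** The system has finite sets $S$ of states and $A$ of actions, a transition function $T\colon S\times A\to 2^S$, an initial state, and a labeling of states by atomic propositions. It also has a finite set $M$ of modes. Each mode $m$ has an observation function $\gamma_m$ on $S$ and a cost $g_m\ge0$.

We take every $T(s,a)$ to be non-empty.

**Definition 2 (Fleet).** A fleet consists of $N$ copies of the system, all starting in the initial state. In each step, a strategy uses the past observations of all copies to choose one mode $m$ and actions $a_1,\dots,a_N$. Copy $i$ moves from its state $s_i$ to any $s_i'\in T(s_i,a_i)$ and reports $\gamma_m(s_i')$. The step costs $g_m$.

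**Assumption 1.** Every mode of cost zero is *blind*, i.e., its observation function is constant.

Both systems considered in [14] satisfy this assumption. We write $g_{\min}$ and $g_{\max}$ for the least and the greatest positive cost. We exclude the trivial case in which all modes are free and blind.

**Example 1.** We adapt the splitting gadget of [2]. A robot starts in a yard $y$. The action *go* takes it to one of two approaches $w_1,w_2$. From $w_j$, *go* leads to a gate state $w_{j,c}$ with an arbitrary code $c\in\{0,1\}$. At the gate, the action $c$ leads to *goal*, and *go* leads back to $y$. All other actions lead to *crash*. The states *goal* and *crash* are absorbing. There are two modes of cost 1. Both report the location of the robot, and mode $j$ also reports the code at gate $j$.

### C. Specification

An scLTL formula $\varphi$ is represented by a deterministic finite automaton (DFA) that accepts its good prefixes [9]. We denote its set of states by $Q$ and take its accepting states to be absorbing. A copy has *finished* once the labels of its run form a good prefix. All examples and hardness results use $\varphi=\mathbf F\,\mathit{goal}$.

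## III. Problem Formulation

The cost of a run of the fleet is the sum of the costs of its steps until all copies have finished. It is $\infty$ if this never happens. Let $V(N)$ be the least worst-case cost of a strategy. The function $V$ is non-decreasing. The value $V(1)$ is the optimum of [14], without the constant cost of the initial mode.

A *fixed schedule* is a finite sequence of modes under which one copy, choosing its actions from its observations, can guarantee to finish. Let $V_{\rm fix}$ be the least total cost of a fixed schedule, or $\infty$ if there is none.

**Problem 1 (Growth of the cost).** Given a system and a formula, determine whether $V(N)$ is bounded, logarithmic or larger, and find its limit.

**Problem 2 (Fleets of every size).** Given a system and a formula, decide whether $V(N)<\infty$ for all $N$.

**Example 2.** In Ex. 1, the unfinished robots reach the approaches together, and the sensor can then reveal the codes of only one gate. Serving the majority leaves at most $\lfloor u/2\rfloor$ of $u$ robots, and an even split leaves at least that many. Hence $V(N)=3(\lfloor\log N\rfloor+1)$. No fixed schedule exists, because the robot may always arrive at the gate that is not watched.

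## IV. Scheduling without Feedback

We first reduce the fleet to a game with full observation. We then extract fixed and random schedules from strategies in this game.

### A. Constructing the token game

**Definition 3 (Token game).** A token game has a set $B$ of $n$ positions, an initial position $b_{\rm init}$, a set $F\subseteq B$, and a finite set of moves with non-negative prices. Each move $\sigma$ gives each position a non-empty family of *options*. An option is a non-empty subset of $B$, and the options of positions in $F$ are subsets of $F$.

Initially $N$ tokens lie on $b_{\rm init}$. In a round, the controller chooses a move and an option for each token. The environment then sends each token to an element of its option. The controller wins when all tokens are in $F$.

Let $R(N)$ be the least number of rounds in which the controller can force a win. Let $\mathrm{Pre}_\sigma(X)$ be the set of positions that have, under $\sigma$, an option contained in $X$.

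To build the token game of a system, we use the belief construction [12], [14]. A belief is the set of pairs in $S\times Q$ consistent with the actions and observations of one copy. The positions are the beliefs, so $n\le2^{|S||Q|}$. The set $F$ consists of the beliefs in which every pair is accepting.

A move $(\ell,m)$ consists of $\ell\ge0$ steps in a free mode followed by one step in mode $m$. If there is no free mode, then $\ell=0$. The price of the move is $g_m$. Each word of $\ell+1$ actions gives one option, namely the set of beliefs that may result.

Under Assumption 1, a free step has a unique successor belief for each action. The options therefore depend on $\ell$ only through the $\ell$-th power of a Boolean $n\times n$ matrix. So there are at most $|M|2^{n^2}$ distinct moves, and they can be computed.

**Lemma 1.** Under Assumption 1, $V(N)$ is the least worst-case total price of winning the token game. If it is finite, it is attained by a strategy in which only the last round can be free. In particular,
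$$g_{\min}(R(N)-1)\le V(N)\le g_{\max}R(N).\tag{1}$$
Moreover, $V_{\rm fix}$ is the least price of a sequence of moves with $b_{\rm init}\in\mathrm{Pre}_{\sigma_1}(\cdots\mathrm{Pre}_{\sigma_t}(F))$.

*Proof.* The copies are independent, so the joint states consistent with a history form the product of the $N$ beliefs. While some belief is outside $F$, some consistent run has not finished and pays for the next step. If this lasts forever, König's lemma gives a run that never finishes. Hence $V(N)$ is the optimal cost of bringing all beliefs into $F$. The optimum is attained because only finitely many total costs lie below any bound.

Cut a play after every paid step and at its end. Free steps give no information, so all choices within a piece are determined at its start. The pieces are thus rounds, and only the last can be free. Conversely, the fleet can execute any strategy of the token game. The same cutting applies to fixed schedules. ∎

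### B. Constructing a fixed schedule

The next proposition is a quantitative form of the support argument for infinite populations in [2].

**Proposition 1.** Under Assumption 1, with $D=n2^n$,
$$\min\{V_{\rm fix},\ g_{\min}\lfloor\log_DN\rfloor\}\le V(N)\le V_{\rm fix}.$$

*Proof.* A fixed schedule serves all copies at once, which gives the upper bound.

For the lower bound, suppose $V(N)<\infty$ and let $r=\lfloor\log_DN\rfloor$. Play the strategy of Lemma 1 against the environment that spreads tokens with the same position and option as evenly as possible. If the play has more than $r$ rounds, it costs at least $g_{\min}r$.

Otherwise it ends after $t\le r$ rounds. Let $X_i$ be the set of positions holding at least $D^{r-i}$ tokens after round $i$. For $i<t$ and $b\in X_i$, some option of $b$ is taken by at least $nD^{r-i-1}$ tokens, so that option lies in $X_{i+1}$. Hence $X_i\subseteq\mathrm{Pre}_{\sigma_{i+1}}(X_{i+1})$. Since $b_{\rm init}\in X_0$ and $X_t\subseteq F$, the play costs at least $V_{\rm fix}$. ∎

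### C. Constructing a random schedule

**Definition 4 (Random schedule).** A *signal* is a pair $(\sigma,p)$, where $\sigma$ is a move and $p(b,\cdot)$ is a distribution on the options of each position $b$. A token at $b$ follows the signal by drawing its option from $p(b,\cdot)$.

A *random schedule* is a finitely supported distribution on finite sequences of signals. Its cost is the largest total price of a sequence in its support. Its *error* is the largest probability, over all environments, that a single token following it ends outside $F$. Here an environment knows the past, the current signal and the drawn option. It may use private randomness, but it does not know future signals.

A random schedule needs no communication from the robots to the scheduler or among the robots. Let $U(\varepsilon)$ be the least cost of a random schedule with error at most $\varepsilon$.

The next proof is the standard derandomization against adaptive adversaries [1], [13].

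**Proposition 2.** In any token game, a random schedule of cost $v$ and error less than $1/N$ yields a strategy that wins with $N$ tokens at total price at most $v$.

*Proof.* Let $r$ bound the length of the schedule. Fix a strategy of the environment for $N$ tokens, and let all tokens follow the same signals with independent draws. Each token faces an environment as in Def. 4, whose private randomness consists of the draws of the other tokens. By the union bound, all tokens end in $F$ with positive probability.

So no strategy of the environment prevents a win within $r$ rounds at price at most $v$. This finite game is determined, so the controller can force such a win. ∎

For the converse, we associate a sequence of signals with each play of $N$ tokens. In round $t$, let $\sigma_t$ be the move, and let $p_t(b,o)$ be the fraction of the tokens at $b$ that take option $o$. If $b$ is empty, let $p_t(b,\cdot)$ be uniform. From now on, round $t$ leads from time $t$ to time $t+1$, and $K=n^22^n$.

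**Proposition 3.** Suppose a strategy wins a token game with $N$ tokens within $r$ rounds. For every randomized environment $e$ for one token, the strategy has a play with the following property. A token following the signals of this play against $e$ ends outside $F$ with probability at most $Kr/N$.

*Proof.* We build the play round by round. Let $c_t$ be the vector of token counts at time $t$. Let $\mu_t$ be the distribution of a single token that has followed the signals so far against $e$. Thus $c_0=N\mu_0$.

The strategy determines the next signal $(\sigma_t,p_t)$. Let $q_t(b,o,\cdot)$ be the distribution of the next position of the single token, given that it is at $b$ and draws $o$. If this event has probability zero, take the uniform distribution on $o$. Distribute the actual tokens that are at $b$ and take $o$ in these proportions, rounding each share up or down so that the total is preserved.

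The matrix $P_t(b,b')=\sum_op_t(b,o)q_t(b,o,b')$ is stochastic, and $\mu_{t+1}=\mu_tP_t$. At most $K$ shares are rounded, so $\|c_{t+1}-c_tP_t\|_1\le K$. Stochastic matrices do not increase the $\ell_1$-norm, hence $\|c_t-N\mu_t\|_1\le Kt$. At the end of the play, $c_t$ vanishes outside $F$. ∎

**Theorem 1.** Under Assumption 1, $\lim_NV(N)=V_{\rm fix}$, and a finite limit is attained. Whenever $V(N)<\infty$,
$$U\!\left(\frac KN\Big(\frac{V(N)}{g_{\min}}+1\Big)\right)\le V(N)\le U\!\left(\frac1{N+1}\right).$$

*Proof.* The first claim follows from Prop. 1, and the right inequality from Prop. 2.

For the left inequality, take the strategy of Lemma 1. It wins within $r\le V(N)/g_{\min}+1$ rounds. Consider the finite zero-sum game in which one player picks the signal sequence of a play of this strategy, and the other picks a deterministic environment for one token. The payoff is the probability of ending outside $F$.

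By Prop. 3, every mixed environment is answered by a sequence with payoff at most $Kr/N$. The minimax theorem gives a distribution on the sequences with error at most $Kr/N$. Each of these sequences has price at most $V(N)$. ∎

**Remark 1.** Suppose that $V(1)<\infty$ and that one mode determines the observations of all other modes. Keeping this mode on for long enough is a fixed schedule, so $V$ is bounded. Unbounded growth therefore requires incomparable modes.

## V. Logarithmic Cost

We now characterize the token games with $R(N)=O(\log N)$. The algorithm combines the usual predecessor computation with a rule for loops that move a constant fraction of the tokens to safety. This rule plays the role that iteration on supports plays for probabilistic automata [7]. In our setting it must itself be a game, because the environment decides where most tokens go.

### A. Constructing the winning sets

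**Definition 5 (Draining).** For $Y\subseteq X\subseteq B$, the game $\mathcal D(X,Y)$ is played on triples $(X',Y',b)$ with $X',Y'\subseteq B$ and $b\in B$. The controller chooses a move $\sigma$, sets $X'',Y''$, and an option $o$ of $b$ under $\sigma$, such that
$$X'\subseteq\mathrm{Pre}_\sigma(X''),\qquad Y'\subseteq\mathrm{Pre}_\sigma(Y''),\qquad o\subseteq X''.$$
The environment chooses $b''\in o$, and the play continues from $(X'',Y'',b'')$. The controller wins on reaching a triple with $X'\subseteq X$, $Y'\subseteq Y$ and $b\in Y$.

A triple is *losing* if the controller cannot force a win from it. We say that $X$ *drains into* $Y$ if no triple $(X,Y,b)$ with $b\in X$ is losing.

**Algorithm 1.** Computing the family $\mathcal W$.

1. Let $\mathcal W$ consist of all subsets of $F$.
2. Repeat the following until $\mathcal W$ no longer changes.
   - For every $Y\in\mathcal W$ and every move $\sigma$, add all subsets of $\mathrm{Pre}_\sigma(Y)$.
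   - For every $Y\in\mathcal W$ and every $X$ that drains into $Y$, add all subsets of $X$.
3. Accept if $\{b_{\rm init}\}\in\mathcal W$, and reject otherwise.

**Example 3.** In Ex. 1, identify states with singleton beliefs. The set $\{y,\mathit{goal}\}$ drains into $\{\mathit{goal}\}$: the controller watches the gate approached by $b$ and sends all other unfinished robots back to the yard. So Alg. 1 accepts.

**Proposition 4 (Correctness).** If Alg. 1 accepts, then $R(N)=O(\log N)$.

*Proof.* We show that $O(\log N)$ rounds suffice from every placement of $N$ tokens in a set of $\mathcal W$. We use induction on the order in which sets are added. The predecessor rule costs one round.

Suppose that $X$ drains into $Y$, that all tokens are in $X$, and that $u>0$ of them are outside $Y$. Choose $b\in X\setminus Y$ holding at least $u/n$ tokens, and mark these tokens. Follow a strategy that wins $\mathcal D(X,Y)$ from $(X,Y,b)$ within $d=n4^n$ rounds. Such a strategy exists because there are $d$ triples.

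In each round, the tokens that began in $Y$ take options inside $Y''$, the marked tokens take $o$, and all others take options inside $X''$. Let $b''$ be the element of $o$ that receives the most marked tokens. The other marked tokens lose their mark, and they lie in $o\subseteq X''$.

At the end, all tokens are in $X$, and those that began in $Y$ are in $Y$. At least $u/n^{d+1}$ further tokens have entered $Y$. So $O(\log N)$ repetitions bring all tokens into $Y$. ∎

### B. Constructing an environment

The converse must hold against all strategies, including those that give different options to tokens on the same position.

**Proposition 5 (Optimality).** If Alg. 1 rejects, then $R(N)=\Omega\big((\log N)^{1+1/(n+1)}\big)$.

*Proof.* Suppose a strategy wins with $N$ tokens within $r\ge2$ rounds. Put $\delta=1/(2^{n+2}r)$. We construct an environment for one token and apply Prop. 3.

*Step 1: the environment.* Given signals $(\sigma_t,p_t)$, call an option $o$ of $b$ *typical* in round $t$ if $p_t(b,o)\ge\delta$. Every position has a typical option. For $Z\subseteq B$, put $Z^{\tau,\tau}=Z$. Let $Z^{\tau,t+1}$ be the union of the options that are typical in round $t$ for positions of $Z^{\tau,t}$. Then
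$$Z^{\tau,t}\subseteq\mathrm{Pre}_{\sigma_t}(Z^{\tau,t+1}).\tag{2}$$

The environment keeps a private label, initially empty. In round $t$, when the token has drawn $o$, it acts as follows.

- With probability $\delta$, it replaces the label by $(t,X,Y)$, choosing uniformly among the $3^n$ pairs $Y\subseteq X\subseteq B$.
- Then, independently with probability $\delta$, it sends the token to a uniform element of $o$.
- If it makes no uniform move and the label is $(\tau,X,Y)$, it picks $b\in o$ such that $(X^{\tau,t+1},Y^{\tau,t+1},b)$ is losing in $\mathcal D(X,Y)$. If there is no label or no such $b$, it picks a fixed element of $o$.

Fix the signal sequence that Prop. 3 gives for this environment, and let $r'\le r$ be its length. Define the *depth* $h_t(b)\in[0,\infty]$ by
$$\Pr[\text{the token is at }b\text{ at time }t]=\delta^{4h_t(b)}.$$

*Step 2: two estimates.* Let $\tau<t\le r'$.

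(a) Every $b\in Z^{\tau,t}$ satisfies $h_t(b)\le\max_Zh_\tau+(t-\tau)$.

Indeed, each element of a typical option is reached with conditional probability at least $\delta^2/n\ge\delta^4$.

(b) Suppose that $Y\subseteq X$, that $X$ does not drain into $Y$, and that $X^{\tau,t}\subseteq X$ and $Y^{\tau,t}\subseteq Y$. Then some $b'\notin Y$ satisfies $h_t(b')\le\max_Xh_\tau+1$.

To prove (b), choose $b\in X$ with $(X,Y,b)$ losing. Condition on the token being at $b$ at time $\tau$. With probability $\delta3^{-n}$, the label becomes $(\tau,X,Y)$. Given this, the probability of a further relabeling, a uniform move or an atypical option before time $t$ is at most $r(2+2^n)\delta\le1/2$.

Suppose none of these occurs. We claim that the position $b_i$ of the token lies in $X^{\tau,i}$, and that $(X^{\tau,i},Y^{\tau,i},b_i)$ is losing, for $\tau\le i\le t$. This follows by induction. By (2), the move $\sigma_i$, the sets $X^{\tau,i+1},Y^{\tau,i+1}$ and the drawn typical option form a legal choice in $\mathcal D(X,Y)$. So a losing successor exists, and the environment picks one.

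The triple at time $t$ is losing and satisfies both inclusions, so $b_t\notin Y$. Hence some $b'\notin Y$ has conditional probability at least $\delta3^{-n}/(2n)\ge\delta^4$. This proves (b).

*Step 3: the critical depth.* Let $\psi_t$ be the least $z$ such that $\{b:h_t(b)\le z\}\notin\mathcal W$. Since Alg. 1 rejects, $\psi_0=0$. By (2), $Z\notin\mathcal W$ implies $Z^{t,t+1}\notin\mathcal W$. As $\mathcal W$ is closed under subsets, (a) gives $\psi_{t+1}\le\psi_t+1$.

Put $H=\lfloor\psi_{r'}\rfloor$. We will show that
$$H=O(r^{n/(n+1)}).\tag{3}$$
Assume $H\ge1$ and put $\Lambda=\lfloor H^{1/n}\rfloor$. For $1\le k\le H$, let $t_k$ be the first time with $\psi_{t_k}\ge k$. Then $k\le\psi_{t_k}<k+1$ and $t_1<\dots<t_H$.

At a time $t=t_k$, some position has depth exactly $\psi_t$. There are only $n-1$ other positions. So for some $j\in\{0,\dots,n-1\}$, no position $b$ satisfies
$$\Lambda^j<|h_t(b)-\psi_t|\le\Lambda^{j+1}.\tag{4}$$
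Fix such a $j$ and put
$$X=\{b:h_t(b)\le\psi_t+\Lambda^j\},\qquad Y=\{b:h_t(b)<\psi_t-\Lambda^j\}.$$
Call $(j,X,Y)$ the *type* of $k$. We have $Y\in\mathcal W$ and $X\notin\mathcal W$, so $X$ does not drain into $Y$.

*Step 4: equal types are far apart.* Suppose $k$ and $k'\ge k+4\Lambda^j$ have the same type $(j,X,Y)$. Write $\tau=t_k$ and $t=t_{k'}$, so that
$$\psi_t-\psi_\tau>4\Lambda^j-1\ge2\Lambda^j+1.$$
We claim that $t-\tau>\Lambda^{j+1}$. Suppose not.

By (a), positions of $X^{\tau,t}$ have depth at most $\psi_\tau+\Lambda^j+\Lambda^{j+1}<\psi_t+\Lambda^{j+1}$ at time $t$. No position satisfies (4) at time $t$, so $X^{\tau,t}\subseteq X$.

No position satisfies (4) at time $\tau$ either, so $h_\tau<\psi_\tau-\Lambda^{j+1}$ on $Y$. By (a), $h_t<\psi_\tau<\psi_t-\Lambda^j$ on $Y^{\tau,t}$. Hence $Y^{\tau,t}\subseteq Y$.

Now (b) gives $b'\notin Y$ with $h_t(b')\le\psi_\tau+\Lambda^j+1<\psi_t-\Lambda^j$. This inequality puts $b'$ in $Y$, a contradiction.

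*Step 5: counting.* Some type $(j,X,Y)$ is shared by at least $H/(n3^n)$ indices. Apply Step 4 to every $(4\Lambda^j)$-th of them. Since $\Lambda^{j+1}\le H$,
$$r\ge\Big(\frac{H}{4n3^n\Lambda^j}-1\Big)\Lambda^{j+1}\ge H\Big(\frac{\Lambda}{4n3^n}-1\Big).$$
This proves (3).

The set $\{b:h_{r'}(b)\le\psi_{r'}\}$ is not in $\mathcal W$, so it contains a position outside $F$. Prop. 3 therefore gives $\delta^{4(H+1)}\le Kr/N$. By (3),
$$\log N=O(r^{n/(n+1)}\log r)=O(r^{(n+1)/(n+2)}).\qquad∎$$

**Theorem 2.** Under Assumption 1, exactly one of the following holds, and it is decidable which. Here $n$ is the number of beliefs.

1. $V(N)$ is bounded. This happens if and only if a fixed schedule exists.
2. $V(N)=\Theta(\log N)$. This happens if and only if no fixed schedule exists and Alg. 1 accepts.
3. $V(N)=\Omega\big((\log N)^{1+1/(n+1)}\big)$, where infinite values are allowed.

*Proof.* Combine (1) with Prop. 1, 4 and 5. By Lemma 1, $V_{\rm fix}$ is the length of a shortest path in a weighted graph on the subsets of $B$, so the existence of a fixed schedule is decidable. ∎

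*Complexity.* There are $3^n$ draining games with $n4^n$ triples each, and at most $|M|2^{n^2}$ moves. The classification thus takes time doubly exponential in $|S||Q|$ and polynomial in the rest of the input.

**Remark 2.** Prop. 4 and 5 hold for every token game. In particular, they decide in exponential time whether an adversarial population in the sense of [2] can be synchronized in $O(\log N)$ steps.

## VI. Hardness

### A. Constructing a system with two modes

A *lettered system* is an NTS with a single observation function $\gamma$ and actions of the form $(\sigma,a)$, where $\sigma\in\{0,1\}$ is called the letter. It has absorbing states *goal* and *crash*, and $\gamma$ distinguishes *goal* from all other states. In a fleet of lettered systems, all copies must use the same letter in each step.

Every token game with $F=\{\mathit{goal}\}$ gives a fully observed lettered system. The moves are spelled as binary words of a fixed length, and the component $a$ selects the option.

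**Lemma 2.** From a lettered system one can construct, in polynomial time, an NTS with two modes of cost 1 such that:

- $V(N)$ is twice the least number of steps in which $N$ lettered copies can guarantee to reach *goal*;
- $V_{\rm fix}$ is twice the least length of a fixed word of letters under which one copy can guarantee this.

*Proof.* From each state $s$ other than *goal* and *crash*, a new action *wait* leads to any of the four states $(s,\kappa_0,\kappa_1)$ with $\kappa_0,\kappa_1\in\{0,1\}$. There, the action $(\sigma,a,\kappa_\sigma)$ leads to $T(s,(\sigma,a))$. All other actions in these states lead to *crash*. Mode $m_\sigma$ reports $\gamma(s)$, and in the new states it also reports $\kappa_\sigma$.

An unfinished copy must play *wait*. If this step uses $m_\sigma$, the copy learns $\kappa_\sigma$ and nothing about the other bit. So it can safely use the letter $\sigma$ and no other. Two steps therefore simulate exactly one step of the lettered fleet. ∎

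### B. Bounded cost

The next construction uses one checker per tape cell, as in [8], and a hidden index, as in [12].

**Theorem 3.** For systems satisfying Assumption 1, with the specification given as a DFA, deciding whether $V$ is bounded is EXPSPACE-complete. Hardness holds for two modes of cost 1 and $\varphi=\mathbf F\,\mathit{goal}$. There are such systems with $O(k^2)$ states for which
$$V(1)=O(k)\qquad\text{and}\qquad2^{\Omega(2^k)}\le\lim_NV(N)<\infty.$$

*Proof.* By Theorem 1, $V$ is bounded if and only if a fixed schedule exists. We guess the schedule backwards, one step at a time, and store only the set of beliefs from which the guessed suffix suffices. This needs exponential space, and Savitch's theorem removes the guessing.

For hardness, take a deterministic Turing machine with tape alphabet $\{0,1\}$ and a number $k$ in unary. The machine runs on a cyclic tape of $2^k$ cells, initially all 0. Deciding whether it accepts is EXPSPACE-complete.

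We build a lettered system that guards one cell. Let $d\in\mathbb Z/2^k\mathbb Z$ be the offset of this cell from the head. The observable part of the state holds the machine state, the content of the cell and the bookkeeping described below. The hidden part holds an index $j\in\{1,\dots,k\}$ and the $j$-th bit of $d$. Initially the environment chooses $j$ secretly. It then chooses and displays the $k$ bits of $d$ one by one.

One step of the machine is simulated as follows.

1. The current letter is taken as a claim about the symbol under the head. It determines the transition of the machine.
2. In the next $k$ steps, letters are ignored and the copy spells $d$ with its actions, least significant bit first. The observable part records the bit position, the carry for updating $d$ by $\pm1$, and whether all spelled bits are 0. At position $j$, a spelled bit that differs from the stored one leads to *crash*. Otherwise the stored bit is updated.
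3. If all spelled bits were 0, a claim that differs from the content of the cell leads to *crash*. If the claim is correct, the cell is overwritten.
4. An accepting machine state then leads to *goal*, and a rejecting one to *crash*.

The copy knows $d$ but nothing about $j$, so it must spell $d$ correctly. A fixed word of letters must work for every guarded cell. The first false claim crashes the copy that guards the cell under the head. Hence a suitable word exists if and only if the machine accepts, and its length is at least the running time. Lemma 2 completes the reduction.

For the last statement, take a fixed machine that first reads two cells and accepts if either holds 1. Otherwise it runs a binary counter on its tape for $2^{\Omega(2^k)}$ steps and then accepts. This gives the bounds on the limit. A single copy leaves one of the first two cells unguarded, so a strategy can claim 1 there. Hence $V(1)=O(k)$. ∎

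### C. Finite cost

We let the environment simulate a counter machine and lose a token whenever it cheats. Repeating a simulation until the losses stop is an idea from lossy counter machines [10]. Individual actions let the controller enforce the loss by cutting a set of tokens into two parts, of which the environment may keep only one.

**Theorem 4.** Problem 2 is undecidable, already for two modes of cost 1 and $\varphi=\mathbf F\,\mathit{goal}$.

*Proof.* It is undecidable whether a deterministic two-counter machine halts from zero counters [11]. Add a third counter that is incremented before every original instruction. By Lemma 2, it suffices to build a token game that the controller wins for all $N$ if and only if the machine does not halt.

*The program.* Tokens are stored in a pool, the three counters and a bin. We rewrite the machine as a control graph:

- An increment of $C$ becomes $\mathrm{transfer}(\text{pool},C)$.
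- A conditional decrement becomes a branching between $\mathrm{transfer}(C,\text{pool})$ and $\mathrm{clear}(C)$. The latter sends all tokens of $C$ to the bin.
- Halting becomes a *reset*, which returns the tokens of all counters to the pool and restarts the program.

*The game.* Each unfinished token records its role and a control state. The control state is determined by the moves played so far. A move that the control state does not allow sends the token to *crash*.

One of the roles is *leader*. A *leader's choice* takes two rounds. First the environment marks each leader with 0 or 1. Then the controller plays the move 0 or 1, which crashes any leader with the other mark. This move is the outcome of the choice.

A play consists of *sessions*. At the start of a session, the controller uses individual options to make each unfinished token a leader or to put it in the pool. A leader's choice follows, and its outcome is ignored. Then the program runs from its start, with each branching resolved by a leader's choice. The operation $\mathrm{transfer}(P,P')$ is played as follows.

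1. The environment moves any subset of the tokens of $P$ to a tray.
2. The controller plays *empty* or *cut*. The move *empty* crashes all tokens on the tray and ends the session. With *cut*, the controller places each token of the tray individually in heap 0 or heap 1.
3. After *cut*, a leader's choice selects a heap. Its tokens go to $P'$, and the other heap goes to the bin.

When a session ends, its leaders go to *goal*. All other unfinished tokens that have not crashed enter the next session.

*Suppose the machine halts.* Let $N$ exceed the largest sum of the counters in its run. Sessions without a leader finish no token, so consider the first session with a leader. If it has two leaders or more, the environment gives them different marks and one crashes.

If it has one leader, the pool holds $N-1$ tokens, unless a token has already crashed. The environment then simulates the machine exactly, over and over. It takes the correct branches, puts exactly one token on the tray, and selects the heap containing that token. The session can end only with a crash, so the controller loses.

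*Suppose the machine does not halt.* The controller appoints one leader per session and always plays its mark. It plays *empty* exactly when the tray is empty. When the tray holds at least two tokens, it makes both heaps non-empty. No token ever crashes.

Assume that some session is infinite. Within a session the bin only grows, so from some time on it is constant. After that time, every transfer moves exactly one token and every clear acts on an empty counter. The simulation is then exact.

A reset after that time starts the true run from zero counters, which never halts. So there are only finitely many resets. The third counter then grows without bound, which is impossible with $N$ tokens. Hence every session ends and finishes one token, and the controller wins. ∎

**Remark 3.** The decidability in Theorem 2 needs Assumption 1. If both modes above have cost 0, then $V(N)\in\{0,\infty\}$, so boundedness becomes undecidable.

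## VII. Case Study

We use Prop. 2 and 3 to obtain the cost of a fleet from a calculation about one robot. The resulting systems show that the exponent in Theorem 2 must depend on the system.

**Proposition 6.** For every $k\ge1$, there is a system with two modes of cost 1 and $V(N)=\Theta\big((\log N)^{1+1/k}\big)$.

*Proof.* We define tests $\mathcal T_k$, which are finite automata that toss fair coins. The test $\mathcal T_0$ reads the empty word and fails with probability $1/2$. The test $\mathcal T_{k+1}$ has two fresh letters $a,\#$ and reads words
$$a^{i_1}v_1\#\cdots a^{i_s}v_s\#,\qquad s\ge1.$$
It tosses a coin for each $a$ and runs $\mathcal T_k$ afresh on each $v_j$. It fails if some block $a^{i_j}$ produces no heads, or if all $s$ runs fail. It also fails on words of any other form.

Say that a word has *reliability* $\lambda$ if the test fails on it with probability $2^{-\lambda}$. We claim that the best reliability for $\mathcal T_k$ among words of length at most $\ell$ is $\Theta(\ell^\theta)$, where $\theta=k/(k+1)$. This holds for $k=0$. Assume it for $k$.

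Take a word of length $\ell$ with reliability $\lambda>0$ for $\mathcal T_{k+1}$. Every $i_j$ is at least $\lambda$, so $s\le\ell/\lambda$. Also, $\lambda$ is at most the sum of the reliabilities of the $v_j$. By concavity,
$$\lambda\le C\sum_j(|v_j|+1)^\theta\le Cs^{1-\theta}\ell^\theta\le C\ell\lambda^{\theta-1}$$
for a constant $C$. Hence $\ell=\Omega(\lambda^{2-\theta})$.

Conversely, let $\lambda$ be a large integer and let $v$ be a best word for $\mathcal T_k$ of length at most $\lambda$. For a suitable $s=O(\lambda^{1-\theta})$, the word $(a^{2\lambda}v\#)^s$ fails with probability at most $(s+1)2^{-2\lambda}\le2^{-\lambda}$. Its length is $O(\lambda^{2-\theta})$. Since $1/(2-\theta)=(k+1)/(k+2)$, the claim follows.

For $k\ge1$, the test $\mathcal T_k$ needs at most one toss per letter. We turn it into a token game with unit prices, using jointly chosen coins as in [4]. Each letter takes two rounds. First the controller announces the letter, and the environment gives each token a bit. Then the controller announces a bit, and the sum of the two bits modulo 2 is that token's toss. A final move sends a token to *goal* if it has passed the test and to *crash* otherwise. Moves played out of turn lead to *crash*.

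If the announced bits are uniform, the tosses are fair against every environment. A word of reliability at least $\log(N+1)$ and Prop. 2 then give $R(N)=O((\log N)^{1+1/k})$.

If the environment's bits are uniform, the tosses are fair for every sequence of signals. Prop. 3 then gives a word of length at most $R(N)$ and reliability at least $\log(N/(KR(N)))$. By the upper bound, this reliability is $\Omega(\log N)$. Hence $R(N)=\Omega((\log N)^{1+1/k})$. Lemma 2 yields the required system. ∎

## VIII. Conclusion and Future Work

We studied the cost of one sensor shared by $N$ copies of a non-deterministic system. When free modes are blind, this cost converges to that of the best fixed schedule, and its finite values lie between optimal costs of random schedules. Under the same assumption, bounded and logarithmic growth are decidable, and each is followed by a gap. Whether the sensor can serve fleets of every size is undecidable.

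Two questions remain. One is the exact complexity of deciding logarithmic cost, for which Alg. 1 gives doubly exponential time. The other is whether the factor $V(N)/g_{\min}+1$ in the error bound of Theorem 1 can be reduced.
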